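# Optimistic Policy Iteration Converges in Distribution for Every Constant Step-Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that synchronous optimistic policy iteration, with any constant step-size in $(0,1)$, has a unique stationary distribution and approaches it exponentially fast in the Wasserstein metric. This holds in every finite discounted Markov decision process with bounded rewards, and requires no density, action gap or genericity condition. Amortila, Precup, Panangaden and Bellemare (2020) proved convergence for step-size one and left the other step-sizes open. The transition kernel of the algorithm is discontinuous, so we replace contraction by synchronization: under a suitable coupling, all runs eventually receive identical returns. The main tool is an anti-concentration bound for differences of action values. We also show that the stationary mean never exceeds the optimal action-value function, and that the stationary error is $O(\sqrt\alpha)$ for step-size $\alpha$.

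## 1 Introduction

With a constant step-size, the iterates of a sampling-based algorithm generally keep fluctuating, but their law may still converge. Amortila et al. (2020) established this for methods such as TD($\lambda$) and $Q$-learning, whose updates contract the Wasserstein distance between laws.

That argument does not reach optimistic policy iteration (OPI), also called Monte Carlo control:
$$Q_{n+1}(s,a)=(1-\alpha)Q_n(s,a)+\alpha\,\mathcal G^{\pi_n}(s,a).\tag{1}$$
Here $\pi_n$ is greedy for $Q_n$, and $\mathcal G^{\pi_n}(s,a)$ is a freshly sampled return. Two estimates can be arbitrarily close and still sample from very different distributions. Amortila et al. (2020, Theorem 6.1) treated $\alpha=1$, where the greedy policies form a finite Markov chain. They asked whether (1) converges when $\alpha<1$, and to what.

Even the existence of a stationary distribution is in question. Consider the scalar recursion that sends $x$ to $x/2$ if $x>0$ and to $x/2+1$ otherwise. It has the same piecewise form as (1). All its orbits tend to $0$, which is not a fixed point, so it has no stationary distribution.

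We show that OPI always has one, and converges to it exponentially fast. The proof has three parts.

1. Nearly extreme returns steer all initial estimates to the same return distributions.
2. The probability of coming within $O((1-\alpha)^n)$ of a relevant tie at time $n$ is exponentially small. This holds for every $\alpha$, even with purely atomic returns.
3. Consequently, with positive probability, runs that have been brought together are never separated again.

## 2 Background

Let $(\mathcal S,\mathcal A,\mathcal R,\mathcal P,\gamma)$ be a finite Markov decision process (MDP), with $\gamma\in[0,1)$ and arbitrary reward distributions on $[0,R_{\max}]$. Let $M$ be the number of deterministic policies, and put
$$\mathsf d=|\mathcal S||\mathcal A|,\qquad V_{\max}=\frac{R_{\max}}{1-\gamma},\qquad \beta=1-\alpha .$$
The return $\mathcal G^\pi(s,a)$ is the discounted reward of a trajectory that starts with $(s,a)$ and then follows $\pi$. Its mean is $q^\pi(s,a)$. We write $\mathcal T^\pi$ and $\mathcal T^\star$ for the Bellman operators, $\mathcal P^\pi$ for the transition matrix on pairs, and $q^\star$ for the optimal action-value function.

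As in Amortila et al. (2020), each step of (1) updates all pairs, using independent trajectories. The greedy policy $\pi_x$ of $x\in\mathbb R^{\mathsf d}$ breaks ties by a fixed order on the actions.

### 2.1 Couplings and the Wasserstein Metric

Throughout, $\|\cdot\|$ is the infinity norm, and
$$\mathcal W(\mu,\nu)=\inf\{\mathbb E\|X-Y\|:X\sim\mu,\ Y\sim\nu\}.$$
On the probability measures of a compact set, this metric is complete and metrizes weak convergence (Villani, 2008, Chapter 6).

The constants $C<\infty$ and $\rho\in(0,1)$ may depend on the MDP and on $\alpha$, and may change from line to line.

## 3 The Markov Chain on Action-Value Functions

Let $K$ be the Markov kernel of (1). The box $\mathcal B=[-1,V_{\max}+1]^{\mathsf d}$ is invariant, and the chain enters it from every starting point.

### 3.1 Stochastic operators

Call two policies *equivalent* if their returns have the same law at every pair. A *sample* $\omega$ consists of one return vector $\omega(\pi)\in\mathbb R^{\mathsf d}$ for each equivalence class, with all entries independent. The sample space $\Omega$ is the product of the supports of these entries. Define
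$$F_\omega(x)=\beta x+\alpha\,\omega(\pi_x).$$
Given i.i.d. samples $\omega_1,\omega_2,\dots$, a *run* is a sequence $Q_n=F_{\omega_n}(Q_{n-1})$ with $Q_0\in\mathcal B$. Each run is a copy of OPI, and all runs share the same samples.

Since $\beta>0$ and the tie-breaking order is fixed, we have the following persistence property.

> **(P)** The greedy action at a state can be replaced only by an action that has just received a strictly larger return.

Let $X_n$ be the set of positions of all runs at time $n$. We call $X_n$ *coherent* if its points all have equivalent greedy policies. Such events are measurable, because the starting points that follow a given sequence of policies are the solutions of finitely many linear inequalities.

**Definition 3.1 (Words and forceable classes).** A *word* of length $T$ is a Borel subset of $\Omega^T$ with positive probability. Juxtaposition denotes concatenation. A class is *forceable* if, after some word, the greedy policy of every run belongs to it. A run is *regular* on an interval of steps if it uses only forceable classes there.

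Almost surely, whenever $X_n$ is coherent, its class is forceable.

### 3.2 Differences of action values

A *direction* is a triple $e=(s,a,b)$ with $a\ne b$. Put $D_e(x)=x(s,a)-x(s,b)$. The *increments* of a run in direction $e$ are $Z_j=D_e(\omega_j(\pi_{Q_{j-1}}))$, and
$$\beta^{-n}D_e(Q_n)=D_e(Q_0)+\alpha S_n,\qquad S_n=\sum_{j=1}^n\beta^{-j}Z_j.\tag{2}$$

**Definition 3.2 (Free bit).** The direction $e$ has a *free bit* if one of the following holds.

1. For some forceable $\pi$, the law of $D_e(\omega(\pi))$ is not purely atomic.
2. There are reals $z_0\ne z_1$, a word $W$, and words $B_0,B_1$ of length one with the following property. For all $u\in\{0,1\}$ and $r\ge0$, on $WB_uB_0^r$ the last $r+1$ increments of every run are $z_u,z_0,\dots,z_0$.

## 4 Convergence via Synchronization to a Stationary Distribution

**Theorem 4.1.** *For every finite MDP and every $\alpha\in(0,1)$, there are $C<\infty$ and $\rho<1$ such that the following hold.*

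*(a) The kernel $K$ has exactly one stationary distribution $\varphi_\alpha$. For every initial law $\mu$ with a finite first moment,*
$$\mathcal W(\mu K^n,\varphi_\alpha)\le C\rho^n\Big(1+\int\|x\|\,\mu(dx)\Big).$$

*(b) There is a random time $\tau$, with $\mathbb P\{\tau>n\}\le C\rho^n$, such that $X_n$ is coherent for all $n\ge\tau$. In particular, any two runs satisfy $Q_n-Q_n'=\beta^{n-\tau}(Q_\tau-Q'_\tau)$ for $n\ge\tau$.*

If $\gamma=0$, all policies are equivalent. Then $\tau=0$ and $K$ contracts $\mathcal W$ by the factor $\beta$, which proves the theorem. We assume $\gamma>0$ for the rest of this section.

The main estimate is proved in Appendix B.

**Proposition 4.1 (Anti-concentration).** *Suppose that $e$ has a free bit, and let $c_0>0$. There are $C<\infty$ and $\rho<1$ such that, for every $n$ and every interval $I$ of length at most $c_0$,*
$$\mathbb P\{\text{some run is regular on }\{1,\dots,n\}\text{ and has }S_n\in I\}\le C\rho^n .$$

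To apply it, we must steer the runs and identify the ties that matter. Both tasks use the endpoints of the return distributions.

### 4.1 Policy improvement for extreme returns

Let $U^\pi(s,a)$ and $L^\pi(s,a)$ be the largest and smallest points of the support of $\mathcal G^\pi(s,a)$. They satisfy
$$U^\pi(s,a)=\max_{(r,s')}\big[r+\gamma U^\pi(s',\pi(s'))\big],\qquad L^\pi(s,a)=\min_{(r,s')}\big[r+\gamma L^\pi(s',\pi(s'))\big],$$
where $(r,s')$ ranges over the support of the transition from $(s,a)$.

These are fixed-point equations of monotone $\gamma$-contractions. The usual dynamic programming arguments therefore give, for $J\in\{U,L\}$:

- If $J^\pi(s,\pi'(s))\ge J^\pi(s,\pi(s))$ for all $s$, then $J^{\pi'}\ge J^\pi$.
- The function $J=\max_\pi J^\pi$ solves the corresponding equation with $J(s')=\max_aJ(s',a)$ on the right.
- If $\pi$ maximizes $J^\pi$ at every state, or maximizes $J$ at every state, then $J^\pi=J$.

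Let $\Delta$ be the smallest positive difference among all the numbers $U^\pi(s,a)$ and $L^\pi(s,a)$, with $\Delta=1$ if there is none. Put $\eta=\alpha\beta\Delta/16$, and define the words
$$\Omega_J=\{\omega:\|\omega(\pi)-J^\pi\|<\eta\text{ for all }\pi\}.$$

**Lemma 4.1.** *There is $T_0$ such that, for $J\in\{U,L\}$, every run satisfies $\|Q-J\|<2\eta$ after the word $\Omega_J^{T_0}$. Its greedy policy then maximizes $J$ at every state.*

*Proof.* By (P),
$$J^{\pi_n}(s,\pi_{n+1}(s))>J^{\pi_n}(s,\pi_n(s))-2\eta .$$
Since $2\eta<\Delta$, policy improvement applies. Thus $J^{\pi_n}$ is nondecreasing in $n$, and changes at most $M-1$ times.

Choose $k$ with $\beta^k(V_{\max}+2)<\eta$, and set $T_0=M(k+1)$. The sequence is constant on some $k+1$ consecutive times ending at $n\le T_0$. Hence $\|Q_n-J^{\pi_n}\|<2\eta$. Since $4\eta<\Delta$, the policy $\pi_n$ maximizes $J^{\pi_n}$, and so $J^{\pi_n}=J$.

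By monotonicity, all later targets in the word are within $\eta$ of $J$, so the bound persists. The last assertion again follows from $4\eta<\Delta$. ∎

### 4.2 The ties that matter

Call a pair *sure* if $L(s,a)=U(s,a)$, and a state *sure* if $L(s)=U(s)$. All other pairs and states are *risky*. A policy is *settled* if $L(s,\pi(s))=U(s)$ at every sure state. A direction $(s,a,b)$ is *active* if $s$ is risky and at least one of $(s,a),(s,b)$ is risky.

Let $\mathcal L$ be the set of $x\in\mathcal B$ such that:

- **(L1)** $\pi_x$ is settled;
- **(L2)** $|x-U|<\Delta/2$ on sure pairs;
- **(L3)** $(x-U)(s,a)<(x-U)(s,b)$ whenever $(s,a)$ is risky and $(s,b)$ is sure.

**Lemma 4.2.**

*(a) Under a settled policy, the return of a sure pair is the constant $U(s,a)$. Two settled policies are equivalent if, wherever they differ, they select sure pairs with equal values of $U$.*

*(b) Every run lies in $\mathcal L$ after $\Omega_L^{T_0}$, and $F_\omega(\mathcal L)\subseteq\mathcal L$ for all $\omega$.*

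*(c) If $x,y\in\mathcal L$ have inequivalent greedy policies, then $D_e(x)\ge0\ge D_e(y)$ for some active $e$.*

*Proof.* (a) Every possible transition from $(s,a)$ satisfies
$$L(s,a)\le r+\gamma L(s')\le r+\gamma U(s')\le U(s,a).$$
For a sure pair these are equalities, so $s'$ is sure. There a settled policy selects a sure pair of value $U(s')$, and the return telescopes.

For the second claim, couple the trajectories until the policies first disagree. From that point both have the same constant return.

(b) Entry into $\mathcal L$ follows from Lemma 4.1, since $U-L\ge\Delta$ on risky pairs. Now let $x\in\mathcal L$. Sure pairs receive exactly $U$ and risky pairs receive at most $U$, which preserves (L2) and (L3). At a sure state the greedy action receives $U(s)$, so (P) preserves (L1).

(c) By (a), the two policies select actions $a\ne b$ at some state $s$ that are not two sure pairs of equal value. Both policies are settled, so $s$ is risky. By (L2), two sure pairs of unequal value are ranked in the same way by $x$ and $y$. Hence one of the two pairs is risky. ∎

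Fix a settled policy $\pi^\circ$ that maximizes $U$. Define two words of length one.

- $\Omega_+$ requires $\omega(\pi)(s,\pi^\circ(s))>U^\pi(s,\pi^\circ(s))-\eta$ for all $\pi$ and all risky $s$.
- $\Omega_\circ\subseteq\Omega_+$ also requires $\omega(\pi)(s,a)<L^\pi(s,a)+\eta$ for all $\pi$, all risky $s$ and all $a\ne\pi^\circ(s)$.

Put $W_0=\Omega_L^{T_0}\Omega_U^{T_0}\Omega_\circ$.

**Lemma 4.3 (Holding a policy).** *After $W_0$, every run lies in $\mathcal L$ and its greedy policy agrees with $\pi^\circ$ at all risky states. In particular, that policy is equivalent to $\pi^\circ$. This remains true as long as the samples lie in $\Omega_+$ and no two consecutive samples lie outside $\Omega_\circ$.*

*Proof.* Fix a risky state $s$ and $a\ne\pi^\circ(s)$, and consider the lead $Q(s,\pi^\circ(s))-Q(s,a)$. Note that $L^\pi(s,a)\le U(s)-\Delta$. So under any policy with $U^\pi=U$, the corresponding increment exceeds $\Delta/2$ on $\Omega_\circ$ and exceeds $-\eta$ on $\Omega_+$.

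Before the last step of $W_0$, Lemma 4.1 gives $U^\pi=U$ and a lead above $-4\eta$. From any such lead, a step in $\Omega_\circ$ produces a lead above $\alpha\Delta/4$. A subsequent step in $\Omega_+$ leaves a lead above $\alpha\beta\Delta/4-\alpha\eta>0$. Induction and Lemma 4.2 complete the proof. ∎

Call an active direction *pinned* if $D_e(\omega(\pi^\circ))$ is almost surely constant given $\Omega_+$. Under $\pi^\circ$ every risky pair has a nonconstant return, because $L^{\pi^\circ}\le L<U=U^{\pi^\circ}$ there. Also, $\Omega_+$ is a product set that constrains only the actions of $\pi^\circ$. After exchanging $a$ and $b$ if necessary, a pinned direction therefore satisfies
$$\begin{gathered}a=\pi^\circ(s),\quad (s,a)\text{ is risky},\quad (s,b)\text{ is sure},\\ \operatorname{supp}\mathcal G^{\pi^\circ}(s,a)\cap(U(s)-\eta,U(s)]=\{U(s)\}.\end{gathered}\tag{3}$$
The exchange only changes the sign of $D_e$.

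**Lemma 4.4.** *Every active direction has a free bit.*

The proof is in Appendix A.

### 4.3 Proof of the theorem

*Proof (of Theorem 4.1(b)).* Suppose that $X_T\subseteq\mathcal L$. Let $\sigma$ be the first $n\ge0$ for which $X_{T+n}$ is not coherent, and let $I_e$ be the convex hull of $D_e(X_T)$.

If $\sigma=n$, all runs have the same increments on steps $T+1,\dots,T+n$, and are almost surely regular there. By Lemma 4.2(c) and (2), we have $-\alpha S_n\in I_e$ for some active $e$, where $S_n$ is computed from time $T$. Lemma 4.4 and Proposition 4.1 give
$$\mathbb P\{\sigma=n\mid\omega_1,\dots,\omega_T\}\le C\rho^n,\tag{4}$$
with constants independent of $T$.

Choose $n_0$ with $\sum_{n>n_0}C\rho^n\le1/4$. Let $\theta_e$ be the sum of the laws of $-\alpha\sum_{j\le n}\beta^{-j}D_e(\omega_j(\pi_j))$, over all $0\le n\le n_0$ and all fixed sequences $\pi_1,\dots,\pi_n$. This is a finite measure, and
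$$\mathbb P\{\sigma<\infty\mid\omega_1,\dots,\omega_T\}\le\frac14+\sum_{e\text{ active}}\theta_e(I_e).\tag{5}$$

Now condition on the word $W_0(\Omega_+\Omega_\circ)^k$, and let $T$ be its length. By Lemma 4.3, all runs use the class of $\pi^\circ$ during its last $2k$ steps. We claim that the conditional mean of each $\theta_e(I_e)$ tends to zero as $k\to\infty$.

If $e$ is pinned and oriented as in (3), these $2k$ increments all equal $D_e(U)$. By (L3),
$$I_e\subseteq\big[D_e(U)-C\beta^{2k},\ D_e(U)\big).$$
These intervals decrease to the empty set, which proves the claim for $e$.

If $e$ is not pinned, $I_e$ lies within $C\beta^{2k}$ of $\alpha\sum_{i<k}\beta^{2i}\xi_i$, where the $\xi_i$ are i.i.d., bounded and nonconstant. Lévy (1931) showed that a convergent series of independent variables can have an atom only if the product of the largest atom masses of its terms is positive. Thus $Y=\alpha\sum_{i\ge0}\beta^{2i}\xi_i$ has no atoms. The conditional mean of $\theta_e(I_e)$ is at most
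$$\theta_e(\mathbb R)\,\sup_c\mathbb P\{|Y-c|\le C\beta^{2k}\}\longrightarrow0 .$$

Fix $k$ so that (5) has conditional mean at most $1/2$. A *trial* starts from the whole box $\mathcal B$. It fails after $T$ steps if the word does not occur, and after $T+\sigma$ steps if the word occurs and $\sigma<\infty$. After each failure we begin a new trial from the whole box, which contains all the original runs.

By the strong Markov property, successive trials are independent copies. Each succeeds with positive probability. By (4), the duration $\Theta$ of a trial satisfies $\mathbb E[\exp(\lambda\Theta);\,\text{failure}]<1$ for small $\lambda>0$. Summing a geometric series shows that the starting time of the successful trial has an exponential moment. Let $\tau$ be that time plus $T$. ∎

*Proof (of Theorem 4.1(a)).* For laws $\mu,\nu$ on $\mathcal B$, part (b) gives
$$\mathcal W(\mu K^n,\nu K^n)\le(V_{\max}+2)\,\mathbb E\,\beta^{(n-\tau)^+}\le C\rho^n .$$
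Taking $\nu=\mu K^j$ shows that $\mu K^n$ is Cauchy. Its limit $\varphi_\alpha$ does not depend on $\mu$, and is approached at the same rate.

For an arbitrary starting point $x$, put $k=\lfloor n/2\rfloor$. The iterate $Q_k$ is within $\beta^k\|x\|$ of $[0,V_{\max}]^{\mathsf d}$. If $\beta^k\|x\|\le1$, we apply the preceding bound from time $k$. Otherwise $\mathcal W(\delta_xK^n,\varphi_\alpha)\le(V_{\max}+2)\beta^k\|x\|$. Integrating over $x$ gives the stated estimate. Since the chain converges weakly to $\varphi_\alpha$ from every point, no other law can be stationary.

It remains to show that $\varphi_\alpha$ is stationary. Start the chain in $\mathcal L$, where it then stays.

First, $\varphi_\alpha$ gives no mass to active ties. On $\{\tau\le n-k\}$, the last $k$ steps up to time $n$ are almost surely regular. Conditioning at time $n-k$ and using (2) and Proposition 4.1,
$$\mathbb P\{|D_e(Q_n)|<\beta^k\}\le C\rho^k+\mathbb P\{\tau>n-k\}.$$
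Letting $n\to\infty$ and then $k\to\infty$ gives $\varphi_\alpha\{D_e=0\}=0$ for every active $e$.

Second, $\varphi_\alpha(\mathcal L)=1$. Sure coordinates converge to $U$. A risky pair always receives at most $U(s,a)$, and it receives at most $U(s,a)-\Delta/2$ on $\Omega_L$. For fixed $k$ and large $n$, therefore,
$$\mathbb P\{Q_n(s,a)>U(s,a)-\alpha\beta^k\Delta/4\}\le(1-\mathbb P(\Omega_L))^k .$$
So $\varphi_\alpha$-almost every $x$ equals $U$ on sure pairs and is strictly below $U$ on risky pairs. Such a point satisfies (L1)–(L3).

Let $f$ be continuous on $\mathcal B$. By Lemma 4.2(c), the restriction of $Kf$ to $\mathcal L$ is continuous at every point without an active tie. All the laws involved are carried by $\mathcal L$, so the continuous mapping theorem gives
$$\int Kf\,d\varphi_\alpha=\lim_n\mathbb E\,Kf(Q_n)=\lim_n\mathbb E f(Q_{n+1})=\int f\,d\varphi_\alpha.\qquad∎$$

## 5 The Stationary Distribution

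Amortila et al. (2020, Theorem 5.3) showed that the stationary mean of $Q$-learning is at least $q^\star$. For OPI the inequality is reversed. The error bound below adapts the Bellman residual argument of Tsitsiklis (2002).

**Theorem 5.1.** *Let $Q\sim\varphi_\alpha$. Then $\mathbb E Q=\mathbb E\,q^{\pi_Q}\le q^\star$, with equality if and only if $q^{\pi_Q}=q^\star$ almost surely. Moreover,*
$$\mathbb E\|Q-q^\star\|\le\frac{V_{\max}\sqrt{2\alpha\ln(2\mathsf d)}}{(1-\gamma)^2}.$$

*Proof.* The first assertion follows by taking expectations in (1) and using $q^\pi\le q^\star$.

For the second, take a stationary chain indexed by $\mathbb Z$. Put $w_n=\omega_{n+1}(\pi_n)-q^{\pi_n}$ and $\delta_n=\mathcal T^\star Q_n-Q_n$. Since $\mathcal T^\star Q_{n+1}\ge\mathcal T^{\pi_n}Q_{n+1}$,
$$\delta_{n+1}\ge\beta\delta_n-\alpha(I-\gamma\mathcal P^{\pi_n})w_n .$$
Define
$$N=\alpha\sum_{j\ge1}\beta^{j-1}(I-\gamma\mathcal P^{\pi_{-j}})w_{-j},\qquad N'=\alpha\sum_{j\ge1}\beta^{j-1}w_{-j}.$$
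Iterating the inequality gives $\delta_0\ge-N$.

Each coordinate of $N$ or $N'$ is a sum of martingale differences whose conditional ranges have length at most $2V_{\max}\alpha\beta^{j-1}$. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $\alpha V_{\max}^2$. Hence $\mathbb E\|N\|$ and $\mathbb E\|N'\|$ are at most $\varepsilon=V_{\max}\sqrt{2\alpha\ln(2\mathsf d)}$.

From $q^{\pi_0}=\mathcal T^\star Q_0+\sum_{k\ge1}(\gamma\mathcal P^{\pi_0})^k\delta_0$ and $q^{\pi_0}\le q^\star$, we obtain
$$\|q^\star-q^{\pi_0}\|\le\gamma\|Q_0-q^\star\|+\frac{\gamma}{1-\gamma}\|N\|.$$
Also, $Q_0-q^\star=\alpha\sum_{j\ge1}\beta^{j-1}(q^{\pi_{-j}}-q^\star)+N'$. By stationarity, $v=\mathbb E\|Q_0-q^\star\|$ therefore satisfies $v\le\gamma v+\varepsilon/(1-\gamma)$. ∎

## 6 Related Work

The closest result is Theorem 6.1 of Amortila et al. (2020), which covers $\alpha=1$. We take from that paper the Markov chain viewpoint, the shared-sample coupling, and the idea of improving the policy on an event of positive probability. Their approach builds on Dieuleveut et al. (2020).

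Later work extends the stationary theory to Markovian data and describes the small step-size limit (Huo et al., 2022; Zhang and Xie, 2024, 2026; Wang et al., 2026). These results assume a linear or contractive mean update. The mean target $x\mapsto q^{\pi_x}$ of OPI is in general discontinuous.

For decreasing step-sizes, Tsitsiklis (2002) proved almost sure convergence of synchronous OPI. Oliviers and Vinnicombe (2026a) allow different update frequencies across states, while Oliviers and Vinnicombe (2026b) and Chen (2026) give counterexamples under nonuniform updates. Lemma 4.1 applies to extreme returns the monotone policy improvement that Oliviers and Vinnicombe (2026a) found for the mean dynamics. In those convergence results the noise is eventually averaged out, so they say nothing about a stationary law.

Ergodic theorems for iterated function systems with place-dependent probabilities typically assume Dini-continuous probabilities (Barnsley et al., 1988). Ghosh and Marecek (2022, Section 8.3) survey the discontinuous case. Subexponential counts of itineraries are a standard tool for deterministic piecewise contractions, where they yield results outside an exceptional set of parameters (Nogueira et al., 2018; Gaivão, 2022). Theorem 4.1 has no exceptional parameters.

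Several of our tools are borrowed. Lemma B.1 is due to Goemans (see Radzik, 1998). The bound on monotone subsequences in Lemma B.2 is the classical first-moment argument. Passing to an absolute value under which a given number expands is a device of Tits (1972). The repeated trials follow the asymptotic coupling method (Hairer, 2002).

## 7 Conclusion and Future Work

Together with the known case $\alpha=1$, Theorem 4.1 settles the distributional convergence of synchronous OPI for all constant step-sizes in $(0,1]$.

Our constants $C$ and $\rho$ are not explicit. They depend on the probabilities of rare words and may be very poor, so useful mixing-time bounds remain to be found. The proof also uses that every coordinate contracts by the same factor at each step. Asynchronous updates and bootstrapped targets lack this property and need further ideas.

## Appendix A: Proof of Lemma 4.4

The class of $\pi^\circ$ is forceable by Lemma 4.3. We may therefore assume that $Z=D_e(\omega(\pi^\circ))$ is purely atomic. We verify the second alternative of Definition 3.2 with $W=W_0$.

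**Directions that are not pinned.** Choose an atom $z_0$ of $Z$ given $\Omega_\circ$, and an atom $z_1\ne z_0$ of $Z$ given $\Omega_+$. By Lemma 4.3, the words $B_0=\Omega_\circ\cap\{Z=z_0\}$ and $B_1=\Omega_+\cap\{Z=z_1\}$ have the required property.

**Pinned directions.** Orient $e$ as in (3). A lower return may now change the greedy action at $s$. We show that the top return nevertheless remains available.

Consider a $\pi^\circ$-trajectory from $(s,a)$, and let $A$ be the event that its return equals $U(s)$. By (3), $\mathbb P(A)>0$. Let $R$ be the set of risky states $s'$ such that $\mathbb P(A\cap\{s_t=s'\})>0$ for some $t\ge1$.

Write the return as $g_t+\gamma^t\mathcal G_t$, where $g_t$ collects the first $t$ rewards. Almost surely $\mathcal G_t\le U(s_t)$ and $g_t+\gamma^tU(s_t)\le U(s)$. On $A$, both are equalities.

*First, $s\notin R$.* Otherwise, for some $t\ge1$, we have $s_t=s$ and $g_t=(1-\gamma^t)U(s)$ with positive probability. By the Markov property, the support of $\mathcal G^{\pi^\circ}(s,a)$ is then invariant under
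$$g\mapsto U(s)+\gamma^t(g-U(s)).$$
The support contains a point below $U(s)$. The iterates of that point accumulate at $U(s)$, contradicting (3).

*Second, if a settled policy $\pi$ agrees with $\pi^\circ$ on $R$, then $U(s')$ is an atom of $\mathcal G^\pi(s',\pi^\circ(s'))$ for every $s'\in R\cup\{s\}$.* By Lemma 4.2(a), we may assume that $\pi$ also agrees with $\pi^\circ$ on sure states. Consider the trajectories from $(s',\pi^\circ(s'))$ that have return $U(s')$ and, after time zero, visit only $R$ and sure states. They have positive probability under $\pi^\circ$, by the Markov property applied to the tails of trajectories in $A$. They have the same probability under $\pi$.

Let $B_0$ require $\omega(\pi)(s',\pi^\circ(s'))=U(s')$ for every $\pi$ and every $s'\in R\cup\{s\}$ for which this value is an atom. Let $B_1$ impose the same conditions for $s'\in R$, and require $\omega(\pi^\circ)(s,a)=g$ for a fixed atom $g<U(s)$. Since $s\notin R$, both are words.

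By (P) and the second claim, the greedy actions on $R$ remain those of $\pi^\circ$ along $B_uB_0^r$. The runs stay in $\mathcal L$, so $(s,b)$ always receives $U(s,b)$. The property holds with $z_0=U(s)-U(s,b)$ and $z_1=g-U(s,b)$. ∎

## Appendix B: Proof of Proposition 4.1

We turn the estimate into a counting problem. At each step $j$, draw two independent samples $\omega_j^0,\omega_j^1$. These form the *environment*. An independent fair bit $u_j$ then selects $\omega_j=\omega_j^{u_j}$.

Fix the environment. A *path* on an interval of steps is a sequence of bits, together with the classes used by some run that starts in $\mathcal B$ just before the interval and is regular on it. A path has at most $2M$ options at each step. Since $\mathcal B$ is invariant, its restriction to a subinterval is again a path. The *sum* of a path on $\{t+1,\dots,t+n\}$ is $\sum_{i=1}^n\beta^{-i}Z_{t+i}$, taken in the fixed direction $e$.

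In this appendix $\log$ has base two, and a count equal to zero is replaced by one. The *scale* of $y\ne0$ is the integer $k$ with $\beta^{-k}\le|y|<\beta^{-k-1}$.

### B.1 Counting paths

**Lemma B.1 (Goemans).** *The nonzero combinations of $g\ge2$ real numbers with coefficients in $\{-1,0,1\}$ have at most $Cg\log g$ distinct scales, where $C$ depends only on $\beta$.*

*Proof.* Choose an integer $w$ with $\beta^{w-1}\le1/2$. At least a fraction $1/w$ of the scales are congruent modulo $w$. Take one combination at each of these $r$ scales. Their moduli grow by factors of at least two, so their $2^r$ subset sums are distinct. Each subset sum has integer coefficients in $[-r,r]$. Thus $2^r\le(2r+1)^g$, which gives $r=O(g\log g)$. ∎

**Lemma B.2.** *The paths on $\{1,\dots,n\}$ can be given labels from a set of size $\Lambda_n$, with $\mathbb E\log\Lambda_n\le Cn^{4/5}$, so that the following holds. Two paths with the same label and the same bits before step $j$ use the same classes through step $j$. In particular, there are at most $2^n\Lambda_n$ paths.*

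*Proof.* Choose a starting point $x$ for each path. The policy at time $j$ is determined by the answers to the questions "is $D_f(Q_j)\ge0$?", over all directions $f$. By (2), each question compares $D_f(x)$ with a threshold determined by the first $j$ steps.

Divide the times $0,\dots,n-1$ into $N=\lceil n/l\rceil$ segments of length $l=\lceil n^{1/5}\rceil$, the last possibly shorter. Fix $f$. At the start of a segment, the earlier answers confine $D_f(x)$ to an interval $[v,v')$, possibly unbounded. Call a question in the segment *open* if its threshold lies in $(v,v')$. The answers to all other questions are already implied.

Call the segment *mixed* if its open questions receive both answers. For each $f$ and each segment, the label records whether the segment is mixed. If it is, the label records all its answers. Otherwise it records the common answer to the open questions, if there are any. The classes can be decoded in order from the label and the preceding bits, as required.

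We now bound the number of mixed segments. After a mixed segment starting at time $t$, both endpoints of the interval are thresholds from that segment. Its length is therefore $\alpha\beta^{-t}y$, where $y>0$ is a $\{-1,0,1\}$-combination of the at most $2Ml$ numbers
$$\beta^{-i}D_f(\omega^u_{t+i}(\pi)),\qquad 1\le i\le l .$$
By Lemma B.1, the possible scales of $y$ form a set of size at most $A=\lceil Cl\log(2l)\rceil$. These sets are i.i.d. across segments. The intervals are nested, so the scale of $y$ strictly decreases from each mixed segment to the next.

Let $r_f$ be the greatest length of a strictly decreasing sequence drawn from these sets in order, with at most one element from each. Pad each set to a list of $A$ entries. Uniformly chosen entries of $r$ given lists are i.i.d., so they strictly decrease with probability at most $1/r!$. Hence
$$\mathbb P\{r_f\ge r\}\le\binom Nr\frac{A^r}{r!}\le\Big(\frac{8NA}{r^2}\Big)^r,$$
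and $\mathbb E r_f\le C\sqrt{n\log(2n)}$. We may take $\Lambda_n=\prod_f3^N2^{lr_f}$. ∎

### B.2 Paths with equal sums

**Lemma B.3.** *Let $N_m$ be the largest number of paths on $\{1,\dots,m\}$ that have the same sum. If $e$ has a free bit, there is $\kappa>0$ such that $\mathbb E\log N_m\le(1-\kappa)m$ for all large $m$.*

*Proof.* We tile the steps by windows of length $T+1+r$, and call step $T+1$ of a window its *pivot*. A window is *primed* by a word $W$ of length $T$ if all $2^T$ choices of its first $T$ bits produce an element of $W$. Applying Cauchy–Schwarz once in each coordinate shows that this has probability at least $\mathbb P(W)^{2^T}>0$.

**Case 1: $D_e(\omega(\pi))$ is not purely atomic for some forceable $\pi$.**

Take $r=0$. Call a window with pivot $j$ *good* if it is primed by a fixed word forcing $\pi$, and $D_e(\omega_j^0(\pi))$ is not an atom of its law.

Suppose that two paths have the same label and that their bits first differ at a good pivot $j$. Equal sums would force $D_e(\omega_j^0(\pi))$ to equal one of finitely many variables determined by $\omega^1_j$ and the later environment. By independence, this has probability zero.

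Almost surely, then, a path with a given sum is determined by its label and its bits away from good pivots. Good pivots have positive expected density, so Lemma B.2 proves the claim.

**Case 2: all these laws are purely atomic.** The second alternative of Definition 3.2 then holds.

*An expanding absolute value.* The atoms and $\beta$ generate a countable field $\mathbb K$. It carries an absolute value $|\cdot|_*$ with $b:=|\beta|_*>1$. Indeed, if $\beta$ is transcendental, embed $\mathbb Q(\beta)$ in $\mathbb C$ by sending $\beta$ to $1/\beta$. If $\beta$ is algebraic, the product formula and $0<\beta<1$ give an embedding in $\mathbb C$ or in some $\mathbb C_p$ under which $\beta$ has modulus above one. In both cases the embedding extends to $\mathbb K$, because the target is algebraically closed and uncountable.

Define the *level* of $y\ne0$ as $h(y)=\lfloor\log_b|y|_*\rfloor$, so that $h(\beta^{-j}y)=h(y)-j$. Fix an integer $w$ with
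$$b^w\ge4,\qquad\frac b{b^w-1}+\frac{b^{-w}}{b-1}<1.\tag{6}$$
Let $\mathcal D_j$ be the set of nonzero differences among the numbers $D_e(\omega_j^u(\pi))$, for $u\in\{0,1\}$ and forceable $\pi$. It has at most $4M^2$ elements. Given an integer $H$, call an element *large* if its level is at least $H$. Let $\epsilon(H)$ be the probability that $\mathcal D_j$ has a large element. Then $\epsilon(H)\to0$ as $H\to\infty$.

*Good windows.* For large $H$ we define good windows, by a condition on their own environment, with the following property.

> **(G)** If two paths have different bits at a good pivot $j$, their increments at $j$ differ by a number of level $h_j\ge H+w-r$, where $h_j$ depends only on the window's environment. Their increments agree on steps $j+1,\dots,j+r$.

Let $\lambda(H)$ be the probability that a window is good, divided by its length. We claim that, for any $A$, there are arbitrarily large $H$ with
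$$\lambda(H)>A\,\epsilon(H)^2.\tag{7}$$

Suppose first that $\epsilon(H+2w)\le C\epsilon(H)^2$ for some $C$ and all large $H$. Then $\epsilon(H)$ decays faster than any exponential. Take $r=H+w-h(z_1-z_0)$. Call a window good if it is primed by $W$, if $\omega_j^u\in B_u$ for both $u$, and if both samples lie in $B_0$ at each of the next $r$ steps. Then (G) holds, and $\lambda(H)\ge c^H$ for some $c>0$. This gives (7).

Otherwise, $\limsup_{H\to\infty}\epsilon(H+2w)/\epsilon(H)^2=\infty$. For some forceable $\pi$, the variable $D_e(\omega_j^0(\pi))$ has $*$-modulus at least $b^{H+2w}/2$ with probability at least $\epsilon(H+2w)/(2M)$. For large $H$, its independent copy $D_e(\omega_j^1(\pi))$ has $*$-modulus at most $b^{H+2w}/4$ with probability at least $1/2$. Take $r=0$, and call a window good if it is primed by a fixed word forcing $\pi$ and both events occur. Then (G) holds by (6). There are finitely many classes, so $\lambda(H)\ge c\,\epsilon(H+2w)$ with $c>0$ independent of $H$. This again gives (7).

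*Possible cancellations.* Call a step $j$ *crowded* if there are $j'\ne j$ and large elements $y\in\mathcal D_j$, $y'\in\mathcal D_{j'}$ with
$$|(h(y)-j)-(h(y')-j')|<w.$$
Call a good pivot $j$ *spoiled* if there are $j'>j+r$ and a large $y'\in\mathcal D_{j'}$ with $|(h_j-j)-(h(y')-j')|<w$.

The sets $\mathcal D_{j'}$ are i.i.d., so for every integer $k$,
$$\sum_{j'}\mathbb E\,\#\{y'\in\mathcal D_{j'}\text{ large}:|h(y')-j'-k|<w\}\le8wM^2\epsilon(H).$$
By independence, a step is crowded with probability at most $32wM^4\epsilon(H)^2$. Likewise, a good pivot is spoiled with conditional probability at most $8wM^2\epsilon(H)$.

*Encoding.* For each path, record its label, its bits away from unspoiled good pivots, and its bits and classes at crowded steps. We show that distinct paths with the same record have different sums.

Their bits must differ, and they first do so at an unspoiled good pivot $j$. By Lemma B.2, the difference of their sums is $\sum_{i\ge j}\beta^{-i}y_i$ with $y_i\in\mathcal D_i\cup\{0\}$. Here $y_i=0$ at crowded steps and for $j<i\le j+r$.

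The terms with $i>j+r$ and $y_i$ not large have total $*$-modulus at most
$$\frac{b^{H-j-r}}{b-1}\le\frac{b^{h_j-j-w}}{b-1}.$$
The remaining nonzero terms include the pivot term, and their levels are pairwise at least $w$ apart. Let $k\ge h_j-j$ be the highest of these levels. The whole difference has $*$-modulus at least
$$b^k\Big(1-\frac b{b^w-1}-\frac{b^{-w}}{b-1}\Big)>0 .$$

Thus $N_m$ is at most the number of records. For fixed $H$, this gives
$$\frac{\mathbb E\log N_m}{m}\le1-\lambda(H)\big(1-8wM^2\epsilon(H)\big)+32wM^4\epsilon(H)^2\log(2M)+o(1).$$
By (7), we can choose $H$ so that the right side is at most $1-\lambda(H)/2+o(1)$. ∎

### B.3 Paths with nearby sums

Distinct sums can be extremely close, so Lemma B.3 alone does not bound the probability of an interval. We apply it on randomly placed stretches whose differences mostly occupy separate scales.

*Proof (of Proposition 4.1).* Let $m$ be large and put $\ell=\lceil m^{9/8}\rceil$. Divide the steps into $N=\lfloor n/\ell\rfloor$ blocks of length $\ell$ and a remainder. Independently of everything else, choose $t_i$ uniformly from $(i-1)\ell+\{0,\dots,\ell-m-1\}$. The *core* of block $i$ is $\{t_i+1,\dots,t_i+m\}$. The other two parts of the block are its *flanks*.

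*Contested scales.* Let $A_i$ be the set of scales of nonzero differences between sums of paths on core $i$. These sets are i.i.d. and independent of the offsets $t_i$. By Lemma B.1, $|A_i|\le A:=Cm\log m$.

Choose $k_0=k_0(m)$ with $\mathbb E|A_i\setminus[-k_0,k_0]|\le1$. Choose an integer $w$, now depending only on $\beta$, with $\beta^{-1}\sum_{j\ge1}\beta^{jw}\le1/2$. Call $k\in A_i$ *contested* if $|k|>k_0$, or if
$$|t_i+k-t_{i'}-k'|<w\quad\text{for some }i'\ne i\text{ and }k'\in A_{i'}\cap[-k_0,k_0].$$
For every integer $t$ we have $\sum_{i'}\mathbb P\{t_{i'}=t\}\le1/(\ell-m)$. Conditioning on $(t_i,A_i)$, the number $c_i$ of contested scales in $A_i$ therefore satisfies
$$\mathbb Ec_i\le1+\frac{2wA^2}{\ell-m}.\tag{8}$$

*Encoding.* Consider the paths on $\{1,\dots,n\}$ whose sums lie in $I$. Write $\Sigma_i$ for the sum of such a path on core $i$. Record its restrictions to the flanks and the remainder. For each contested $k\in A_i$, also record
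$$\lfloor\beta^k\Sigma_i\rfloor\bmod q,\qquad q=\lceil1/\beta\rceil+1 .$$
If $\Sigma_i-\Sigma_i'$ has scale $k$, the two floors differ by between $1$ and $q-1$ in absolute value. So for two paths with the same record, no difference $\Sigma_i-\Sigma_i'$ has a contested scale.

The total sums of these two paths differ by $\sum_i\beta^{-t_i}(\Sigma_i-\Sigma_i')$. The nonzero terms have scales pairwise at least $w$ apart, so the modulus of the total is at least half that of the largest term. If $\Sigma_i\ne\Sigma_i'$, it follows that $\tfrac12\beta^{k_0-t_i}\le c_0$. This is possible only in a bounded number of initial blocks.

Add the restriction to those initial blocks to the record, at the cost of a constant factor. The record now determines every $\Sigma_i$.

*Counting.* Let $P_i$ and $P_i'$ be the numbers of paths on the two flanks of block $i$, and let $N_m^{(i)}$ be the quantity of Lemma B.3 on its core. Put
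$$Y_i=\log\big(P_iP_i'N_m^{(i)}\big)+c_i\log q-\ell .$$
We have shown that at most $C_m2^{\,n+\sum_iY_i}$ paths have their sum in $I$. Given the environment and the offsets, the event in the proposition therefore has probability at most $C_m2^{\sum_iY_i}$.

By Lemmas B.2 and B.3 and by (8),
$$\mathbb EY_i\le-\kappa m+Cm^{9/10}+Cm^{7/8}\log^2m,$$
with $C$ independent of $m$. Fix $m$ so that the right side is at most $-1$.

The $Y_i$ are now uniformly bounded, and each depends only on the blocks within a fixed distance of block $i$. Split them into a fixed number of independent families and apply Hoeffding's inequality to each. This gives $\mathbb P\{\sum_iY_i>-N/2\}\le C\exp(-cN)$ for some $c>0$. The required probability is thus at most
$$C_m2^{-N/2}+C\exp(-cN)\le C\rho^n,$$
uniformly in the position of $I$. ∎
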